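\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\eu}{eu}
\DeclareMathOperator{\pa}{pa}

\title{An Eulerian rule for the fibers of structural equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
A mixed graph $G=(V,D,B)$ determines a linear structural equation model through a rational map from parameters to covariance matrices. For simple $G$ this map is known to be generically finite-to-one, but little is known about the size of its fibers when $D$ has cycles. We prove that a generic fiber has at most as many points as $D$ has Eulerian subgraphs. For every configuration of directed cycles, some graph attains this bound with real parameters. The bound is the exact count when $D$ has girth at least seven and every remaining pair of vertices carries a bidirected edge. It follows that every positive integer occurs as a count, that computing the count is \#P-hard, and that the largest count for $m$ directed edges is $2^{m-o(m)}$. Finally, we use real Schubert calculus to show that the largest number of real preimages for $n$ vertices is $2^{\Theta(n^2)}$, even for graphs with no bidirected edges.
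}

\section{Introduction}

Linear structural equation models express each of several random variables as a linear function of some of the others plus an error term. The coefficients are read as direct effects, so one wants to recover them from the covariance matrix. In the presence of feedback, several sets of coefficients can produce the same covariance matrix. This paper asks how many.

Let $G=(V,D,B)$ be a mixed graph with $n$ vertices, directed edges $D$, bidirected edges $B$, and no loops. Write $\R^D_{reg}$ for the set of real $V\times V$ matrices $\Lambda$ that vanish outside $D$ and have $I-\Lambda$ invertible. Write $PD(B)$ for the set of positive definite matrices whose off-diagonal entries vanish outside $B$. The covariance matrices of the model are the values of
\[
\phi_G:\R^D_{reg}\times PD(B)\longrightarrow \R^{V\times V},\qquad
(\Lambda,\Omega)\longmapsto (I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
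\]
The graph is \emph{simple} if no two vertices are joined by more than one edge.

Adhikari, Gross, H\"ark\"onen and Tsigaridas \cite{AGHT} prove two main theorems about $\phi_G$. The first, the one-connection rule, is an exact formula for its entries; a related formula for all minors appears in \cite{DST}. The second, \cite[Theorem 3.5]{AGHT}, says that $\phi_G$ is generically finite-to-one when $G$ is simple. This was also shown by Am\'endola, Dettling, Drton, Onori and Wu \cite[Theorem 4]{ADDOW}. Neither paper bounds the number of points in a fiber.

That number is known in special cases. It is one for simple acyclic graphs \cite{BP}, and more generally under the half-trek criterion of Foygel, Draisma and Drton \cite{FDD}, who also report exhaustive computations on up to five vertices. It is two for a directed cycle \cite{DFS}, so disjoint triangles give $2^{\lfloor n/3\rfloor}$. The only general upper bounds we know of come from the ordinary B\'ezout theorem, which gives $2^{|D|}$ here. Bacchiocchi and Kitagawa \cite{BK} give a bound of the same kind, $2^{n(n+1)/2}$, for structural vector autoregressions.

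We strengthen the finiteness theorem of \cite{AGHT,ADDOW} to a sharp count. Our main theorem (Theorem \ref{thm:rule}) bounds a generic fiber by the number $\eu(D)$ of Eulerian subgraphs of $D$. We call this the \emph{Eulerian rule}. We then prove the following, in each case with real parameters and on an open set of covariance matrices.
\begin{enumerate}
\item[(i)] The rule is the best possible bound in terms of the edges that lie on directed cycles, whatever these edges are (Theorem \ref{thm:feedback}).
\item[(ii)] The rule is an equality if $D$ has girth at least seven and $B$ contains all remaining pairs (Theorem \ref{thm:girth}).
\item[(iii)] There are simple graphs with $B=\emptyset$ whose fibers have $2^{cn^2}$ points, for an absolute constant $c>0$ (Theorem \ref{thm:large}). This matches the upper bound up to the value of $c$.
\end{enumerate}
We do not determine the exact count for every simple graph. Corollary \ref{cor:consequences} shows that computing it is \#P-hard.

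Section \ref{sec:prelim} fixes notation and states the results we quote. Section \ref{sec:rule} proves the Eulerian rule and a companion lower bound. Section \ref{sec:sharp} proves (i) and (ii), and Section \ref{sec:large} proves (iii).

\section{Preliminaries}\label{sec:prelim}

For $v\in V$ let $\pa(v)$ be the set of parents of $v$, let $d_v=|\pa(v)|$, and let $F_v=\pa(v)\cup\{v\}$. For $F\subseteq V$ we regard $\R^F$ as a coordinate subspace of $\R^V$. An \emph{oriented graph} is a directed graph with no loops and no $2$-cycles. Its \emph{girth} is that of the underlying undirected graph. A simple mixed graph is \emph{complete} if any two vertices are joined by an edge. Every oriented graph is the directed part of exactly one complete simple mixed graph.

\begin{definition}[Eulerian subgraphs]
A set $S\subseteq D$ is \emph{Eulerian} if every vertex has the same indegree and outdegree in $S$. It may be empty or disconnected. We write $\eu(D)$ for the number of Eulerian subsets of $D$.
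\end{definition}

The linear subgraphs in the one-connection rule correspond to unions of vertex-disjoint directed cycles, while Eulerian sets are unions of edge-disjoint ones. Reversing the edges of $S$ preserves all indegrees exactly when $S$ is Eulerian. Hence $\eu(D)$ also counts the orientations of the underlying graph that have the same indegrees as $D$.

\begin{definition}[Size of a fiber]
Let $\Theta_G$ be the irreducible variety of complex pairs $(\Lambda,\Omega)$ with the supports prescribed by $G$, with $\Omega$ symmetric and $I-\Lambda$ invertible. The \emph{degree} $\deg(G)$ is the cardinality of the fiber of $\phi_G$ in $\Theta_G$ through a generic point. The \emph{real degree} $\rho(G)$ is the largest $N$ for which $\R^D_{reg}\times PD(B)$ has a nonempty open subset on which every fiber contains at least $N$ points of $\R^D_{reg}\times PD(B)$.
\end{definition}

Such an open subset is Zariski dense in $\Theta_G$, so $\rho(G)\le\deg(G)$.

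A solution of a square system of equations is \emph{nondegenerate} if the Jacobian matrix is invertible there. Finitely many nondegenerate real solutions persist, and remain distinct, real and nondegenerate, under any real perturbation that is small in the $C^1$ norm near them. We use this repeatedly.

\begin{theorem}[Multihomogeneous B\'ezout bound \cite{MS}]\label{thm:bezout}
Consider $\sum_v d_v$ multihomogeneous equations $f_e=0$ on $\prod_v\PP^{d_v}$, where $f_e$ has degree $n_{ev}$ in the $v$th factor. The number of isolated complex solutions is at most the coefficient of $\prod_v z_v^{d_v}$ in $\prod_e\sum_v n_{ev}z_v$.
\end{theorem}

\begin{theorem}[{\cite[Lemma 9]{DFS}}]\label{thm:cycle}
If $D$ is a directed cycle of length at least three and $B=\emptyset$, then the fiber of $\phi_G$ in $\R^D_{reg}\times PD(B)$ through a generic point has exactly two elements.
\end{theorem}

Section \ref{sec:large} also uses Schubert cells. Let $a_1,\dots,a_m$ be a basis of $\R^m$ and let $J=\{j_1<\dots<j_l\}\subseteq\{1,\dots,m\}$. Consider the $l$-planes in $\C^m$ having a basis $(u_j)_{j\in J}$ for which $(a_i\cdot u_j)_{i,j\in J}$ is the identity matrix. They form a chart of the Grassmannian, with coordinates $a_s\cdot u_j$ for $s\notin J$. The \emph{Schubert cell} of $J$ is defined in this chart by the vanishing of the coordinates with $s<j$. Its partition has parts $j_p-p$.

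\begin{theorem}[Vakil \cite{V}]\label{thm:vakil}
Let $\kappa^1,\dots,\kappa^t$ be partitions in the $l\times(m-l)$ rectangle, of total size $l(m-l)$. Let $N$ be the coefficient of the Schur polynomial of that rectangle in $s_{\kappa^1}\cdots s_{\kappa^t}$. There are $t$ real bases for which the corresponding Schubert cells meet transversally in $N$ points, all of them real.
\end{theorem}

Vakil's theorem is stated for closed Schubert varieties. A small generic real perturbation of the bases preserves its conclusion and, by Kleiman's transversality theorem \cite{K}, moves all intersection points into the cells.

\section{The Eulerian rule and identifiability for simple graphs}\label{sec:rule}

Let $G$ be simple, and let $q_v\in\C^{F_v}$ be the $v$th column of $I-\Lambda$. The relation $\Sigma=\phi_G(\Lambda,\Omega)$ says that $\omega_{uv}=q_u^T\Sigma q_v$ for all $u,v$. Thus a point of a fiber is determined by its $\Lambda$. Since $G$ is simple, this $\Lambda$ solves the \emph{edge equations}
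\begin{equation}\label{eq:edge}
q_u^T\Sigma q_v=0\qquad(u\to v\in D),
\end{equation}
a system of $|D|$ equations in $|D|$ unknowns.

\begin{theorem}[Eulerian rule]\label{thm:rule}
If $G=(V,D,B)$ is simple, then $\rho(G)\le\deg(G)\le\eu(D)$.
\end{theorem}

The proof starts from the Jacobian at $(\Lambda,\Omega)=(0,I)$, as in \cite{ADDOW,AGHT}. It ends by reading a coefficient as a number of Eulerian subgraphs. That step goes back to Alon and Tarsi \cite{AT}, and Bartzos, Emiris and Schicho \cite{BES} count orientations in the same way to evaluate B\'ezout bounds in rigidity theory.

\begin{proof}
Let $Z\subseteq\Theta_G$ be the closed set of points $(\Lambda,\Omega)$ for which $\Lambda$ is a degenerate solution of \eqref{eq:edge} with $\Sigma=\phi_G(\Lambda,\Omega)$. For $\Sigma=I$ and $u\to v\in D$, the polynomial $q_u^Tq_v$ is $-\lambda_{uv}$ plus quadratic terms, because $v\to u\notin D$. Hence $(0,I)\notin Z$.

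A point outside $Z$ is isolated in its fiber, so $\dim\phi_G(\Theta_G)=\dim\Theta_G>\dim Z$. The closure of $\phi_G(Z)$ therefore does not contain $\phi_G(\Theta_G)$, and the whole fiber through a generic point avoids $Z$. So the points of that fiber give distinct isolated solutions of \eqref{eq:edge}.

Now view $q_v$ as a point of $\PP(\C^{F_v})=\PP^{d_v}$. The equation of $u\to v$ is bilinear in $q_u$ and $q_v$. By Theorem \ref{thm:bezout}, $\deg(G)$ is at most the coefficient of $\prod_v z_v^{d_v}$ in
\[
\prod_{u\to v\in D}(z_u+z_v).
\]
Choose the tail variable for the edges in a set $S$ and the head variable for the others. The exponent of $z_v$ is then $d_v-\mathrm{indeg}_S(v)+\mathrm{outdeg}_S(v)$. Hence the coefficient is $\eu(D)$.
\end{proof}

\begin{example}
An acyclic $D$ has $\eu(D)=1$, so the rule contains the theorem of Brito and Pearl \cite{BP}. A directed cycle has $\eu(D)=2$, so its generic fibers have at most two points for every choice of $B$ that keeps the graph simple.

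The inequality can be strict. Take the triangle $1\to2\to3\to1$, an extra edge $4\to1$, and $B=\emptyset$. Then $\lambda_{12}=\sigma_{24}/\sigma_{14}$ and $\lambda_{23}=\sigma_{34}/\sigma_{24}$. The edge equations of $3\to1$ and $4\to1$ become linear and generically determine the other two coefficients. Here $\deg(G)=1$ and $\eu(D)=2$.
\end{example}

For a complete graph, the edge equations are the only equations of the fiber. This lets us turn their solutions into lower bounds.

\begin{lemma}\label{lem:open}
Let $G$ be complete and simple. Suppose that for some positive definite $\Sigma$, the system \eqref{eq:edge} has $N$ nondegenerate real solutions with $I-\Lambda$ invertible. Then $\rho(G)\ge N$.
\end{lemma}

\begin{proof}
The solutions persist on a neighborhood of $\Sigma$. For each of them, $(I-\Lambda)^T\Sigma(I-\Lambda)$ lies in $PD(B)$, since $G$ is complete. The preimage of the neighborhood is the required open set.
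\end{proof}

\begin{proposition}\label{prop:mono}
Let $G$ be complete and simple. Then $\rho(G)\ge\rho(G_0)$ for every subgraph $G_0$ of $G$. In particular, if $D$ contains $\nu$ vertex-disjoint directed cycles, then
\[
2^\nu\le\rho(G)\le\eu(D),
\]
and $\phi_G$ is generically one-to-one if and only if $D$ is acyclic.
\end{proposition}

\begin{proof}
Adding isolated vertices does not change $\rho$, so assume that $G_0$ has vertex set $V$. Then $(0,I)\in\Theta_{G_0}\subseteq\Theta_G$, and the set $Z$ from the proof of Theorem \ref{thm:rule} meets $\Theta_{G_0}$ in a proper closed subset. Since $\phi_{G_0}$ is generically finite-to-one, its generic fiber avoids that subset. Apply Lemma \ref{lem:open} to such a fiber with $\rho(G_0)$ real points.

For the second claim, let $G_0$ be the union of the $\nu$ cycles. Its fibers are products of fibers of single cycles, so $\rho(G_0)=2^\nu$ by Theorem \ref{thm:cycle}.
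\end{proof}

\section{Graphs that attain the Eulerian bound}\label{sec:sharp}

B\'ezout bounds are attained by systems with generic coefficients. The coefficients in \eqref{eq:edge} are far from generic, since all the equations read overlapping blocks of one positive definite matrix. In this section we construct covariance matrices for which each equation is nevertheless close to a product of two linear forms. McKelvey and McLennan \cite{MM} used products of linear forms in this way to construct games with many Nash equilibria.

\subsection{Products of linear forms}

We write $x_v=(x_{av})_{a\in F_v}$ for homogeneous coordinates on $\PP(\C^{F_v})$. When $x_{vv}\ne0$, we recover $q_v=x_v/x_{vv}$.

\begin{lemma}\label{lem:split}
Let $D$ be an oriented graph. For each edge $e$ and each endpoint $v$ of $e$, let $h_{e,v}$ be a real linear form in $x_v$. Assume that for each $v$, any $d_v+1$ or fewer of the forms $h_{e,v}$ are linearly independent. Then the system
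\[
h_{e,u}(x_u)\,h_{e,v}(x_v)=0\qquad(e=u\to v\in D)
\]
has exactly $\eu(D)$ solutions, all real and nondegenerate. At the solution indexed by an Eulerian set $S$, only the first factor vanishes for $e\in S$, and only the second vanishes for $e\notin S$.
\end{lemma}

\begin{proof}
At a solution, each edge has a vanishing factor, and at most $d_v$ forms vanish at $x_v$. Since $\sum_v d_v=|D|$, each edge has exactly one vanishing factor, and exactly $d_v$ forms vanish at $x_v$. So the edges whose first factor vanishes form an Eulerian set.

Conversely, an Eulerian set prescribes $d_v$ independent real forms at each $v$, and hence one real point. Near that point the equations are these forms multiplied by nonvanishing functions, so the solution is nondegenerate.
\end{proof}

\subsection{Arbitrary feedback}

The number $\eu(D)$ depends only on the edges that lie on directed cycles. The next theorem shows that no bound with this property can be smaller, for any graph.

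\begin{theorem}\label{thm:feedback}
Let $H$ be any oriented graph. There is a complete simple mixed graph $G$, whose directed part is obtained from $H$ by adding parentless vertices and edges leaving them, such that
\[
\rho(G)=\deg(G)=\eu(H).
\]
\end{theorem}

\begin{proof}
Let $U$ be the vertex set of $H$. For each edge $e$ of $H$, add a vertex $w_e$, with an edge $w_e\to v$ for every $v\in U$ that is not an endpoint of $e$. Join all remaining pairs by bidirected edges. No new edge lies on a directed cycle, so $\deg(G)\le\eu(H)$.

Choose generic vectors $a_e\in\R^U$ and a number $\tau>0$. Let $\xi\in\R^U$ and the scalars $\xi_e$ be independent and standard Gaussian. Let $\Sigma$ be the covariance matrix of the vector $X$ given by
\[
X_{w_e}=\xi_e,\qquad X_U=\sqrt\tau\,\xi+\sum_e a_e\xi_e .
\]
It is positive definite. For $v\in U$, let $x_v$ be the part of $q_v$ indexed by $U$. The edge equation of $w_e\to v$ reads $\lambda_{w_ev}=a_e\cdot x_v$. After we eliminate these unknowns,
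\[
q_v^TX=\sqrt\tau\,x_v\cdot\xi+\sum_{e\ni v}(a_e\cdot x_v)\,\xi_e .
\]
Two vertices of $H$ lie on at most one common edge. So the equation of an edge $e=u\to v$ of $H$ becomes
\[
(a_e\cdot x_u)(a_e\cdot x_v)+\tau\,x_u\cdot x_v=0 .
\]

At $\tau=0$, Lemma \ref{lem:split} applied to $H$ gives $\eu(H)$ nondegenerate real solutions. Fix an Eulerian set. In its solution, each $x_v$ is cut out by some of the $a_e$, and different vertices use disjoint sets of edges. As the $a_e$ vary, this solution therefore ranges over a dense subset of the product of projective spaces. So for generic $a_e$, every solution has $\prod_v x_{vv}\ne0$ and $\det(x_{uv})_{u,v\in U}\ne0$.

These properties persist for small $\tau>0$. After normalizing $x_{vv}=1$, the last determinant equals $\det(I-\Lambda)$. Lemma \ref{lem:open} gives $\rho(G)\ge\eu(H)$.
\end{proof}

\subsection{Graphs without short cycles}

When the girth is large, no vertices need to be added.

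\begin{theorem}\label{thm:girth}
Let $G=(V,D,B)$ be complete and simple, and suppose that $D$ has girth at least seven. Then
\[
\rho(G)=\deg(G)=\eu(D).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:rule}, it is enough to verify the hypothesis of Lemma \ref{lem:open} with $N=\eu(D)$.

\emph{Step 1: the covariance matrix.} Fix $0<\delta<1/n$. For each vertex $v$ and each edge $e=u\to v$, put
\[
\ell_v=x_{vv}+\delta\sum_{a\in\pa(v)}x_{av},\qquad
m_e=x_{uv}+\delta x_{vv},\qquad
c_e=\sum_{w\in\pa(u)}c_{ew}x_{wu},
\]
where the $c_{ew}$ are generic real numbers. We have
\begin{equation}\label{eq:diag}
(1-d_v\delta^2)\,x_{vv}=\ell_v-\delta\sum_{e\text{ into }v}m_e .
\end{equation}
Thus $\ell_v$ and the $m_e$ with $e$ into $v$ are linear coordinates on $\R^{F_v}$.

Define a symmetric matrix $\Sigma$ with unit diagonal, depending on a real number $\eta$. For each edge $e=u\to v$, each $w\in\pa(u)$ and each $b\in\pa(v)\setminus\{u\}$, set
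\[
\sigma_{uv}=\delta,\qquad
\sigma_{wv}=\delta^2+\eta(\delta-\delta^{-1})c_{ew},\qquad
\sigma_{wb}=-\eta c_{ew}.
\]
All other off-diagonal entries are zero. By the girth assumption, two vertices are joined by at most one path of length at most three in the underlying graph of $D$. So no entry is assigned twice, and $\sigma_{ub}=0$. For small $\eta$, the matrix $\Sigma$ is strictly diagonally dominant and hence positive definite. Expanding gives
\[
x_u^T\Sigma x_v=\ell_u m_e+\eta\,c_e\,(m_e-\delta^{-1}\ell_v).
\]

\emph{Step 2: the solutions.} For $\eta\ne0$, change coordinates by $\ell_v=\eta z_v$ and divide each equation by $\eta$. The edge equations become
\begin{equation}\label{eq:scaled}
(z_u+c_e)\,m_e=\eta\,\delta^{-1}c_e z_v\qquad(e=u\to v).
\end{equation}
In the coordinates $(z,m)$, this system is polynomial in $\eta$. At $\eta=0$ it reads $(z_u+\bar c_e)m_e=0$. Here $\bar c_e$ is the restriction of $c_e$ to the hyperplane $\ell_u=0$, written in the variables $m_{e'}$ with $e'$ into $u$. These variables are coordinates on that hyperplane, and so are the $x_{wu}$ with $w\in\pa(u)$. Hence the $\bar c_e$ are generic linear forms.

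To apply Lemma \ref{lem:split}, take $d_u+1$ of the forms at $u$. Some number $j\ge1$ of them have the shape $z_u+\bar c_e$. Modulo the others, they are $j$ generic forms, up to scale, in $j$ variables, and so they are independent. If $u$ has no outgoing edge, its forms are $d_u$ distinct coordinates. The lemma therefore applies. It gives $\eu(D)$ nondegenerate real solutions at $\eta=0$, and they persist for small $\eta$.

\emph{Step 3: each $x_{vv}$ is nonzero for small $\eta\ne0$.} Consider the solution indexed by $S$. Suppose first that $v$ has $j\ge1$ incoming edges in $S$, and hence $j$ outgoing ones. At $\eta=0$ we have $m_e=0$ for the incoming edges outside $S$. The other $j+1$ coordinates at $v$ form the common zero of $j$ generic forms. So $z_v\ne0$ and $\sum_{e\text{ into }v}m_e\ne0$ at $\eta=0$, and \eqref{eq:diag} gives $x_{vv}\ne0$ for small $\eta$.

Suppose now that $v$ meets no edge of $S$. At $\eta=0$ we have $z_v\ne0$, and $z_u+\bar c_e\ne0$ for every $e=u\to v$. By \eqref{eq:diag} and \eqref{eq:scaled},
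\[
(1-d_v\delta^2)\,x_{vv}=\eta z_v\Big(1-\sum_{e=u\to v}\frac{c_e}{z_u+c_e}\Big).
\]
The value of the bracket at $\eta=0$ is a rational function of the numbers $c_{ew}$. The solution at $\eta=0$ depends only on the forms $\bar c_e$ with $e\in S$, and all its $z_u$ are nonzero. So this rational function equals $1$ when $\bar c_e=0$ for all $e\notin S$. It is therefore nonzero for generic $c_{ew}$.

Fix a small $\eta\ne0$ and normalize $x_{vv}=1$. We now have $\eu(D)$ nondegenerate real solutions of \eqref{eq:edge}.

\emph{Step 4: invertibility.} Fix one of these solutions. We claim that the linear map $\Sigma'\mapsto(x_u^T\Sigma'x_v)_{u\to v}$, from symmetric matrices to $\R^D$, is onto. Suppose that $\sum_{u\to v}y_{uv}\,x_u^T\Sigma'x_v=0$ for all $\Sigma'$. We again use the uniqueness of short paths. For a path $w\to u\to v$, the coefficient of $\sigma'_{wv}$ is $y_{uv}x_{wu}$, so all such products vanish. For an edge $u\to v$, the coefficient of $\sigma'_{uv}$ is
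\[
y_{uv}+\sum_{v\to t}y_{vt}\,x_{uv}x_{vt}=y_{uv}.
\]
Thus $y=0$, which proves the claim.

By the implicit function theorem, each solution $\Lambda$ is locally a submersion as a function of $\Sigma$. The set of $\Sigma$ where it satisfies $\det(I-\Lambda)=0$ is then nowhere dense. After a small perturbation of $\Sigma$, all $\eu(D)$ solutions have $I-\Lambda$ invertible.
\end{proof}

\begin{corollary}\label{cor:consequences}
For simple mixed graphs, the following hold for both $\rho$ and $\deg$.
\begin{enumerate}
\item[(a)] Every positive integer occurs as a value.
\item[(b)] Computing the value is \#P-hard.
\item[(c)] The largest value among graphs with $m$ directed edges is $2^{m-o(m)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case we describe $D$ and apply Theorem \ref{thm:girth} to the complete simple graph with that directed part.

(a) Take $N-1$ directed paths from $a$ to $b$ and one from $b$ to $a$, internally disjoint and each of length four. A nonempty Eulerian set consists of the last path and exactly one of the others. So $\eu(D)=N$.

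(b) Counting the Eulerian orientations of an Eulerian graph is \#P-complete \cite{MW}. Given such a graph, find one Eulerian orientation and replace each edge by a directed path of length four. The result $D$ has girth at least eight, and $\eu(D)$ is the number to be counted.

(c) The upper bound is $\eu(D)\le2^m$. There are graphs of girth at least seven with arbitrarily large average degree \cite{E}. Taking disjoint copies and deleting edges, we get such graphs with $m$ edges and $n=o(m)$ vertices. Their $2^m$ orientations have at most $\binom{m+n}{n}=2^{o(m)}$ indegree sequences. So some orientation $D$ has $\eu(D)\ge2^{m-o(m)}$.
\end{proof}

\section{Large fibers without bidirected edges}\label{sec:large}

The graphs of Section \ref{sec:sharp} have many bidirected edges, and only $o(n^2)$ of their edges lie on directed cycles. We now construct much larger fibers for \emph{tournaments}, that is, complete simple graphs with $B=\emptyset$. We first find two quadratic matrix equations with many real solutions. We then rewrite them using a restricted set of matrix operations, and show that a tournament can carry out those operations.

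\subsection{Two quadratic matrix equations}

Schubert calculus is used in a related way in \cite{DSW} to count complex subrepresentations of quivers.

\begin{lemma}\label{lem:schubert}
For each $l\ge1$ there are real $3l\times3l$ matrices $\beta_1,\beta_2$ such that the system
\begin{equation}\label{eq:quad}
\Phi_i(Z_1,Z_2):=\begin{pmatrix}I&Z_1^T&Z_2^T\end{pmatrix}\beta_i\begin{pmatrix}I\\Z_1\\Z_2\end{pmatrix}=0\qquad(i=1,2)
\end{equation}
in $l\times l$ matrices $Z_1,Z_2$ has at least $N_l$ nondegenerate real solutions, where $N_l$ is an integer with
\[
N_l\ge\frac{e^{l(l-1)/4}}{2^l\,l!}.
\]
\end{lemma}

\begin{proof}
We look for $l$-planes in $\R^{3l}$ on which two bilinear forms vanish. A generic change of basis puts any finite set of planes into the chart used in \eqref{eq:quad}.

Given bases $(a_s)$ and $(b_s)$ of $\R^{3l}$, consider $\beta=\sum_{s=1}^{2l}t^sa_sb_s^T$. Let $p$ run over the odd and $q$ over the even numbers in $\{1,\dots,2l\}$. Consider planes lying both in the chart of $(a_s)$ for the odd numbers, with basis $(u_p)$, and in the chart of $(b_s)$ for the even numbers, with basis $(v_q)$. The form $\beta$ vanishes on such a plane exactly when
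\[
u_p^T\beta v_q=t^p\,b_p\cdot v_q+t^q\,a_q\cdot u_p=0\qquad\text{for all }p,q.
\]
Divide by $t^{\min(p,q)}$ and set $t=0$. The equations become $a_q\cdot u_p=0$ for $q<p$, and $b_p\cdot v_q=0$ for $p<q$. They define two Schubert cells, with partitions $\kappa=(l-1,\dots,1,0)$ and $\kappa'=(l,\dots,1)$.

Do this for both $\beta_1$ and $\beta_2$, choosing the four bases by Theorem \ref{thm:vakil}. For small $t\ne0$ we get $N_l$ nondegenerate real solutions, where $N_l$ is the coefficient of $s_{(2l)^l}$ in $s_\kappa^2s_{\kappa'}^2$.

In $l$ variables, $s_\kappa=\prod_{i<j}(z_i+z_j)$, $s_{\kappa'}=z_1\cdots z_l\,s_\kappa$ and $s_{(2l)^l}=(z_1\cdots z_l)^{2l}$. The orthogonality of Schur polynomials on the unit torus gives
\[
N_l=\frac1{l!}\int W,\qquad W=\prod_{i<j}|z_i+z_j|^4\,|z_i-z_j|^2,
\]
with respect to the uniform probability measure.

Write $z_j=e^{\sqrt{-1}\,\theta_j}$, and let $\mathbb E$ denote expectation under the density $\prod_j(1+\cos\theta_j)$, which is at most $2^l$. For $i\ne j$, the value of $\mathbb E\cos h(\theta_i-\theta_j)$ is $1/4$ for $h=1$ and $0$ for $h\ge2$. The Fourier series
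\[
\log|z_i\pm z_j|=-\sum_{h\ge1}\frac{(\mp1)^h}{h}\cos h(\theta_i-\theta_j)
\]
converges in $L^2$, so $\mathbb E\log|z_i\pm z_j|=\pm1/4$. Hence $\mathbb E\log W=\frac12\binom l2$. By Jensen's inequality, $\int W\ge2^{-l}\,\mathbb EW\ge2^{-l}e^{l(l-1)/4}$.
\end{proof}

\subsection{Matrix programs}

\begin{definition}[Programs]
A \emph{left combination} of $k\times k$ matrices $Y_1,\dots,Y_s$ is an expression $K_0+\sum_iK_iY_i$ with constant real matrices $K_i$. A \emph{program of length $r$} takes a $k\times k$ matrix $Y$ and computes
\[
x_j=L_j^{-T}\qquad(j=r-1,r-2,\dots,1),
\]
where $L_j$ is a left combination of $Y,x_{j+1},\dots,x_{r-1}$. Its \emph{output} $g(Y)$ is a left combination of $Y,x_1,\dots,x_{r-1}$.
\end{definition}

The next lemma uses the classical idea, familiar from Hua's identity, that products can be recovered from inverses.

\begin{lemma}\label{lem:program}
There is an absolute constant $r$ with the following property. For every $l$, and $k=3l$, there is a program of length $r$ such that the equation
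\begin{equation}\label{eq:fixed}
Y=g(Y)+g(Y)^T
\end{equation}
has at least $N_l$ nondegenerate solutions $Y\in\R^{k\times k}$.
\end{lemma}

\begin{proof}
Divide $Y$ into $l\times l$ blocks $Y_{ij}$, with $0\le i,j\le2$. Let $g_0(Y)$ have the blocks $Y_{0i}-\Phi_i(Y_{01},Y_{02})$ in positions $(0,i)$ for $i=1,2$, and zero blocks elsewhere. With $g_0$ in place of $g$, the blocks $(0,1)$ and $(0,2)$ of \eqref{eq:fixed} are the system \eqref{eq:quad}. The other blocks express the rest of $Y$ in terms of $Y_{01}$ and $Y_{02}$. So this equation has at least $N_l$ nondegenerate real solutions.

The map $g_0$ can be computed by left combinations, transpositions and squarings, using a number of steps that does not depend on $l$. Indeed, right multiplication by a constant is $ZK=(K^TZ^T)^T$. Left and right multiplications extract blocks and move them. A matrix whose only nonzero blocks are $M$ in position $(0,1)$ and $M'$ in position $(1,2)$ has $MM'$ in position $(0,2)$ of its square.

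As $s\to0$,
\[
\frac{(I-sZ)^{-T}-I}{s}\longrightarrow Z^T,\qquad
\frac{(I-sZ)^{-T}+(I+sZ)^{-T}-2I}{2s^2}\longrightarrow(Z^2)^T,
\]
in the $C^1$ norm on compact sets. Substitute these expressions for the transpositions and squarings. We obtain programs of a fixed length $r$ whose outputs tend to $g_0$ in the same sense. The solutions persist for small $s$.
\end{proof}

\subsection{Realizing programs by tournaments}

We define a tournament $\mathcal T_{r,k}$. Its vertex set is the disjoint union of blocks $P_0,\dots,P_r$ of size $k$ and blocks $C_1,\dots,C_r$ with $|C_j|=(r-j+2)k$. Order the vertices within each block. Outside $P_0$, order the blocks as
\[
C_1<P_1<C_2<P_2<\dots<C_r<P_r,
\]
and direct all edges from earlier to later vertices. Do the same inside $P_0$. Finally, direct all edges from $P_0$ to $C_j$ and from $P_j$ to $P_0$, for $j\ge1$.

Put $P=P_0\cup\dots\cup P_r$. From now on, $x$ is a $P\times k$ matrix with $k\times k$ blocks $x_0,\dots,x_r$.

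\begin{lemma}\label{lem:tournament}
Let $A$ be a positive definite $P\times P$ matrix. For $1\le j\le r$, let $L_j(x)=L_{j0}x_0+\sum_{i>j}L_{ji}x_i$, with real $k\times k$ coefficients. Suppose that, with $x_r=I$, the system
\begin{equation}\label{eq:chain}
x^TAx=x_j^TL_j(x)\qquad(j=1,\dots,r)
\end{equation}
has $N$ nondegenerate real solutions. Then $\rho(\mathcal T_{r,k})\ge N$.
\end{lemma}

\begin{proof}
\emph{Step 1: from subspaces to orthonormal bases.} Let $\Sigma$ be positive definite, and give $\R^V$ the inner product $q^T\Sigma q'$. Let $T_j=C_1\cup P_1\cup\dots\cup P_{j-1}\cup C_j$, and put
\[
U_j=\R^{T_j\cup P_0},\qquad U'_j=\R^{T_j\cup P_j},\qquad W_j=U_j+U'_j .
\]
Assume the open conditions
\begin{equation}\label{eq:transverse}
\R^P\cap U_1^\perp=0,\qquad U'_j\cap U_j^\perp=0\quad(j=1,\dots,r).
\end{equation}
Since $\dim U_j=\dim U_j'$, there is a projection $\pi_j$ onto $U'_j$ along $U_j^\perp$. Suppose that $E\subseteq\R^P$ is a $k$-plane with
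\begin{equation}\label{eq:iso}
\pi_jE\perp E\qquad(j=1,\dots,r).
\end{equation}
We claim that $\R^V$ has an orthonormal basis $(y_v)$ with $y_v\in\R^{F_v}$, whose vectors indexed by $P_0$ span $E$.

Intersect the chain $U_1\subset W_1\subset U_2\subset\dots\subset W_r=\R^V$ with $E^\perp$. By the first condition in \eqref{eq:transverse}, each dimension drops by exactly $k$. Taking successive orthogonal complements splits $E^\perp$ into pieces of dimensions $|C_1|,|P_1|,\dots,|C_r|,|P_r|$. The piece for $C_j$ lies in $U_j$.

The space $\pi_jE$ has dimension $k$, because $E\cap U_j^\perp=0$. It lies in $W_j\cap E^\perp$ by \eqref{eq:iso}. It is orthogonal to $U_j\cap E^\perp$, because $\pi_jy-y\in U_j^\perp$ for $y\in E$. Hence $\pi_jE$ is the piece for $P_j$, and this piece lies in $U_j'$. We take $E$ as the piece for $P_0$.

Each piece is now supported on its own block and the blocks that point to it. If $v$ is the $s$th vertex of a block, the piece for that block therefore meets $\R^{F_v}$ in dimension at least $s$. So we can choose a unit vector $y_v$ in this intersection that is orthogonal to the $s-1$ earlier choices. This proves the claim.

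\emph{Step 2: the equations in coordinates.} Let $X\sim\mathcal N(0,\Sigma)$, and let $S^{(j)}$ be the conditional covariance matrix of $X_P$ given $X_{T_j}$. We index its blocks by $0,\dots,r$, and a dot denotes a whole block row or column. The second condition in \eqref{eq:transverse} says that $S^{(j)}_{0j}$ is invertible.

Identify $y\in\R^P$ with the random variable $y^TX_P$. Then $\pi_jy$ is the regression of this variable on $X_{T_j}$, plus a combination of the residuals of $X_{P_j}$. Orthogonality of $y-\pi_jy$ to $X_{P_0}$ shows that the coefficient vector of this combination is $(S^{(j)}_{0j})^{-1}S^{(j)}_{0\cdot}y$. So for the column span $E$ of $x$, condition \eqref{eq:iso} reads
\begin{equation}\label{eq:coord}
x^T\Big(\Sigma_{P,P}-S^{(j)}+S^{(j)}_{\cdot j}\big(S^{(j)}_{0j}\big)^{-1}S^{(j)}_{0\cdot}\Big)x=0\qquad(j=1,\dots,r).
\end{equation}

\emph{Step 3: the covariance matrix.} After a small perturbation of \eqref{eq:chain}, we may assume that every $L_{j0}$ is invertible. Let $I_j=P_0\cup P_j\cup\dots\cup P_r$, so that $|I_j|=|C_j|$. Define a symmetric $I_j\times I_j$ matrix $M^{(j)}$ by
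\[
M^{(j)}_{00}=M^{(j)}_{jj}=I,\qquad M^{(j)}_{0j}=-\tau^jL_{j0}^{-1},\qquad
M^{(j)}_{ii}=RI,\quad M^{(j)}_{0i}=L_{j0}^{-1}L_{ji}\quad(i>j),
\]
with all other blocks above the diagonal zero. Fix the number $R$ so large that all these matrices are positive definite at $\tau=0$. We extend matrices and vectors indexed by $I_j$ by zeros to $P$.

We show that for small $\tau>0$ there is a positive definite $\Sigma$ with $\Sigma_{P,P}=A$ and $S^{(j)}=\tau^jM^{(j)}$. For small $\tau$, the matrices
\[
A_1=A-\tau M^{(1)},\qquad
A_{j+1}=\tau^j\big(M^{(j)}-M^{(j)}_{\cdot j}M^{(j)}_{j\cdot}\big)-\tau^{j+1}M^{(j+1)}
\]
are positive definite on $I_1$ and $I_{j+1}$, respectively, and zero elsewhere. This is because the matrix in parentheses is a Schur complement of $M^{(j)}$.

Take independent centered Gaussian vectors: $\xi_j$ with covariance $A_j$ for $j\le r$, $\zeta_j\in\R^k$ with covariance $\tau^jI$ for $j<r$, and $\gamma_r$ with covariance $\tau^rM^{(r)}$. Put
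\[
\gamma_j=M^{(j)}_{\cdot j}\zeta_j+\xi_{j+1}+\gamma_{j+1}\quad(j<r),\qquad
X_P=\xi_1+\gamma_1,\qquad X_{C_j}=(\xi_j)_{I_j}.
\]
By descending induction, $\gamma_j$ has covariance $\tau^jM^{(j)}$. For $j<r$, its $P_j$-coordinates are $\zeta_j$. Hence the entries of $X_{T_j}$ have the same span as those of $\xi_1,\dots,\xi_j,\zeta_1,\dots,\zeta_{j-1}$, and the residual of $X_P$ given $X_{T_j}$ is $\gamma_j$. The vector $X$ is an invertible linear image of the independent vectors we started from. So its covariance matrix $\Sigma$ is positive definite and has the required properties. It satisfies \eqref{eq:transverse}, since $\Sigma_{C_1,P}=A_1$ and the blocks $M^{(j)}_{0j}$ are invertible.

\emph{Step 4: counting preimages.} For this $\Sigma$, the left side of \eqref{eq:coord} is
\[
x^T\big(A-\tau^jM^{(j)}-M^{(j)}_{\cdot j}L_{j0}M^{(j)}_{0\cdot}\big)x .
\]
As $\tau\to0$, it tends to $x^TAx-x_j^TL_j(x)$. Fix a small $\tau$. Then \eqref{eq:coord} has $N$ nondegenerate real solutions with $x_r=I$. These solutions and the conditions \eqref{eq:transverse} persist on an open set of matrices $\Sigma$.

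By Step 1, each such $\Sigma$ has $N$ factorizations $\Sigma^{-1}=QQ^T$ in which the $v$th column of $Q$ lies in $\R^{F_v}$. The columns indexed by $P_0$ span $N$ different planes. The matrices $Q$ with this support form a space of dimension $n(n+1)/2$. Those with a zero diagonal entry have smaller dimension, so the corresponding $\Sigma$ lie in a proper algebraic subset of the symmetric matrices. Remove that subset from our open set. For each remaining $\Sigma$, scale the columns of each $Q$ so that its diagonal entries are $1$. This gives $N$ distinct invertible matrices $I-\Lambda$ for which $(I-\Lambda)^T\Sigma(I-\Lambda)$ is diagonal and positive definite.
\end{proof}

\subsection{The largest fibers}

\begin{theorem}\label{thm:large}
There is a constant $c>0$ such that, for all large $n$, some tournament $G$ on $n$ vertices has $\rho(G)\ge2^{cn^2}$. Consequently, the largest values of $\rho$ and of $\deg$ among simple graphs on $n$ vertices are $2^{\Theta(n^2)}$, with or without bidirected edges.
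\end{theorem}

\begin{proof}
Take the program of Lemma \ref{lem:program}, with $k=3l$, and let $\eta\ne0$. In its left combinations $L_1,\dots,L_{r-1}$ and $g$, replace each constant term $K_0$ by $K_0x_r$, and replace $Y$ by $(x_0-x_r)/\eta$. They become linear in $x$, and each $L_j$ has the shape required in Lemma \ref{lem:tournament}. Put $L_r(x)=x_0$, and define a positive definite matrix $A$ by
\[
x^TAx=(x_r+\eta g)^T(x_r+\eta g)+\eta^2x^Tx .
\]

Set $x_r=I$ and $x_0=I+\eta Y$. In \eqref{eq:chain}, subtract the last equation from the others, and then divide it by $\eta$. In the unknowns $Y,x_1,\dots,x_{r-1}$, the system becomes
\[
x_j^TL_j=I+\eta Y\quad(j<r),\qquad Y=g+g^T+\eta\,(g^Tg+x^Tx).
\]
It is polynomial in $\eta$. At $\eta=0$, the first equations run the program and the last one is \eqref{eq:fixed}. So there are at least $N_l$ nondegenerate real solutions at $\eta=0$, and they persist for small $\eta\ne0$. Lemma \ref{lem:tournament} gives $\rho(\mathcal T_{r,3l})\ge N_l$.

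The tournament $\mathcal T_{r,3l}$ has $n_0l$ vertices for an absolute constant $n_0$. Given $n$, take $l=\lfloor n/n_0\rfloor$ and extend $\mathcal T_{r,3l}$ to any tournament $G$ on $n$ vertices. By Proposition \ref{prop:mono} and Lemma \ref{lem:schubert},
\[
\log\rho(G)\ge l^2/4-O(l\log l).
\]
In the other direction, Theorem \ref{thm:rule} gives $\rho(G)\le\deg(G)\le2^{n(n-1)/2}$ for every simple graph on $n$ vertices.
\end{proof}

\end{document}
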